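# SELECTION PRINCIPLES IN CONVEX PROGRAMMING WITHOUT TUBULARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which optimal solutions of a finite-dimensional convex program with compact optimal set can be selected by a method that converges for every convex objective. For methods whose steps depend continuously on the objective, a criterion expressed in terms of the optimal set can be met if and only if it admits a selection that is continuous under enlargement of that set. For arbitrary strictly convex penalties, we characterize convergence for all differentiable convex objectives, and prove that such convergence forces a hierarchical minimization principle. Finally, we compute the number of successive limits needed to reach the classical θ-centers. One limit is known to suffice for tubular data. For smooth convex objectives under $M\ge2$ nonnegativity constraints, the analytic center requires exactly two limits and the absolute minimizer exactly $M$. In dimension greater than $M$, these lower bounds also hold for black-box algorithms with no continuity assumption.

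**Keywords.** Convex programming, penalty methods, selection principles, analytic center, lexicographic optimization, Baire classes.

**MSC 2020.** 90C25, 90C31, 90C60, 26A21, 03D78.

## 1. Introduction

We are concerned with convex programs

$$(\mathrm{CP}_0)\qquad \operatorname{Inf}\{f(x):x\in C\},\qquad C=\{x\in\mathbb R^N:\Phi_i(x)\le0,\ i=1,\dots,M\},$$

whose optimal set $S(f)$ is compact and may contain many points. A penalty method replaces $(\mathrm{CP}_0)$ by

$$(\mathrm{CP}_r)\qquad \operatorname{Inf}\{f(x)+\psi_r(x):x\in\mathbb R^N\},$$

the classical choice being $\psi_r=r\sum_i\theta(\Phi_i/r)$. One wants to know whether the solutions $x_r$ converge as $r\to0$, and which point of $S(f)$ they select.

For linear programs, these questions were treated by Auslender, Cominetti and Haddou [4]. The logarithmic barrier selects the analytic center, and the exponential penalty selects the absolute minimizer. Monteiro and Zhou [17], Alvarez [2] and Cominetti [11] obtained extensions to analytic or quasianalytic data. Champion [10] proved convergence to a distinguished solution, the θ-center, under the weaker assumption of *tubularity*. Roughly, a tubular function that is constant on a segment is nonincreasing in the direction of the segment near its initial point.

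Without such an assumption, the classical trajectories may oscillate [10, 13]. Related failures are known for the Pólya algorithm [12], for Tikhonov paths [8] and for lexicographic optimization [1]. These examples concern particular methods. They leave open the possibility that a better penalty, or another kind of algorithm, reaches the same centers for all convex objectives. They also leave open the design problem behind the remark following Theorem 5.1 of [10]: can one build a method that selects according to a prescribed criterion?

We answer these questions without restricting the form of the method.

First, for methods whose steps depend continuously on $f$, we characterize the criteria that can be met for all convex objectives (Theorem 5.1). They are those which admit a selection $c(S)$ that changes little when $S$ is slightly enlarged. It follows that, in dimension at least three and when $C$ has interior, no black-box algorithm converges for all smooth convex $f$ to a minimizer of a given nonzero linear function over $S(f)$. Thus the cluster-point theorems of hierarchical minimization [3, 9, 22] cannot be turned into unconditional convergence theorems by changing the algorithm.

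Second, we characterize the strictly convex penalty families, separable or not, whose trajectories converge for every differentiable convex objective (Theorem 5.3). Convergence alone then implies a selection principle. The limit depends only on $S(f)$ and on the gradient of $f$ there, and it is obtained by at most $N$ successive quasiconvex minimizations.

Third, we measure exactly what is lost without tubularity (Theorem 5.5). The table gives the number of successive limits needed, in the worst case, to reach each center when there are $M\ge2$ constraints.

| Selected solution | Tubular data | Arbitrary convex objective |
|---|---|---|
| center of $\theta(t)=-(-t)^p$, $0<p<1$ | 1 | 1 |
| analytic center, inverse barrier center | 1 | 2 |
| absolute minimizer | 1 | $M$ |

The lower bounds hold for $C^\infty$ objectives and the constraints $x_1,\dots,x_M\ge0$. They require $N\ge M$ for continuous methods and $N\ge M+1$ for arbitrary black-box algorithms.

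Counting successive limits is the idea behind Hansen's solvability complexity index [14, 6]; see [5] for other computational barriers in convex programming. We also borrow the resisting oracles of Nemirovski and Yudin [18], the locking sequences of Blum and Blum [7], and the description of convex sets from the outside used in computable analysis [16]. The upper bounds come from the classical viscosity argument [3].

Section 2 fixes the classes of methods, and §3 introduces selection rules. Section 4 contains the two constructions on which the negative results rest. The main theorems are proved in §5.

## 2. Penalty methods and general procedures

The functions $\Phi_i:\mathbb R^N\to\mathbb R$ are convex and fixed, and $C\neq\emptyset$. Only the objective varies. We denote by $\mathcal F$ the class of functions satisfying

$$(H_0)\qquad f:\mathbb R^N\to\mathbb R\text{ is convex, and }S(f)=\operatorname{argmin}_Cf\text{ is nonempty and compact.}$$

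Such a function has compact sublevel sets in $C$, and grows at least linearly on $C$.

Fix any $s>1$. A **smooth objective** is a coercive convex function of Gevrey order $s$: on each compact set, its derivatives of order $k$ are bounded by $A^{k+1}(k!)^s$ for some $A$. Our negative results use only smooth objectives. For $s=1$ these would be analytic, hence tubular.

We use the following standard fact.

**Lemma 2.1.** *Let $u$ be closed, proper and convex, with a unique minimizer $y$, and let $V$ be a closed ball centered at $y$. There is $\delta>0$ such that every closed convex $u'$ with $u-\delta\le u'\le u+\delta$ on $V$ attains its minimum, and only in $V$.*

*Proof.* By lower semicontinuity, $\inf_{\partial V}u>u(y)+2\delta$ for some $\delta>0$. Then $u'>u'(y)$ on $\partial V$, and by convexity also outside $V$. **Q.E.D.**

Our only assumption on a penalty family will be

$$(H_1)\qquad\begin{cases}\psi_r\text{ is closed, proper, convex, and strictly convex on its domain,}\\ \psi_r\text{ epi-converges to the indicator function of }C\text{ as }r\to0.\end{cases}$$

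For $f\in\mathcal F$ and small $r$, the problem $(\mathrm{CP}_r)$ then has a unique solution $x_r(f)$. These solutions are bounded as $r\to0$, and their cluster points lie in $S(f)$ [20, Chapter 7].

We also consider much more general methods.

**Definition 2.2.** *Let $T$ be a map from a class of objectives to $\mathbb R^N$.*

*i. $T$ is a **continuous procedure** if its restriction to smooth objectives is continuous for locally uniform convergence of all derivatives.*

*ii. $T$ is a **black-box procedure** if it is obtained by querying finitely many points, each query returning the germ of $f$ at that point. The next query, the decision to stop and the output are arbitrary functions of the previous answers.*

*A **procedure** is a map of either kind.*

By Lemma 2.1, solving a convex penalized problem with a unique solution is a continuous procedure. Finitely many steps of a deterministic algorithm using values and derivatives of $f$ form a black-box procedure. Procedures may depend on the constraints in any way.

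**Lemma 2.3.** *Let $T$ be defined on a subclass $\mathcal G$ of $\mathcal F$ and continuous for locally uniform convergence. For every $\varepsilon>0$, some black-box procedure using only values of $f$ is uniformly within $\varepsilon$ of $T$.*

*Proof.* Query a fixed dense sequence $z_1,z_2,\dots$. Stop as soon as
$$\{T(g):g\in\mathcal G,\ g(z_i)=f(z_i)\text{ for }i\le m\}$$
has diameter at most $\varepsilon$, and output a point of this set. If this never happened, there would be $g_m\in\mathcal G$ agreeing with $f$ at $z_1,\dots,z_m$ and satisfying $|T(g_m)-T(f)|>\varepsilon/2$. But finite convex functions converging to $f$ on a dense set converge locally uniformly, a contradiction. **Q.E.D.**

## 3. Selection rules and θ-centers

For a closed convex set $D$, let $\mathcal K(D)$ be the family of its nonempty compact convex subsets.

**Definition 3.1.** *A **criterion** on $D$ assigns a subset $\Gamma(S)\subset S$ to each $S\in\mathcal K(D)$. A **rule** assigns a point $c(S)\in S$. The criterion **contains** the rule if $c(S)\in\Gamma(S)$ for all $S$.*

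*A rule is **outer continuous** if $c(S_k)\to c(S)$ whenever $S_k\supset S$ and $S_k\to S$ in the Hausdorff metric.*

To define the classical centers, we use the uniqueness hypothesis of [10]:

$$(H_2)\qquad (f,\Phi_1,\dots,\Phi_M)\text{ is constant on no nontrivial segment.}$$

For $p<1$ and $t<0$, put $\theta_p(t)=-(-t)^p/p$, with $\theta_0(t)=-\log(-t)$, and extend $\theta_p$ to $t=0$ by its limit. Let $S=S(f)$, and let $I$ be the set of indices $i$ such that $\Phi_i$ vanishes on $S$. We set

$$c_p(S)=\operatorname*{argmin}_{x\in S}\sum_{i\notin I}\theta_p(\Phi_i(x)).$$

Thus $c_0$ is the analytic center, and $c_{-1}$ is the center of the inverse barrier.

The absolute minimizer $c_{\exp}(S)$ minimizes lexicographically over $S$ the vector $(\Phi_i(x))_i$ arranged in decreasing order. Equivalently, it minimizes successively $h_1,\dots,h_M$, where the convex function $h_k$ is the sum of the $k$ largest of the $e^{\Phi_i}$.

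Under $(H_2)$, both $h_M$ and the sum defining $c_p$ are strictly convex on $S$ where they are finite. Hence these points are unique. They are the θ-centers of [10] for $\theta_p$ and for the exponential.

**Examples.** 1) The point of least norm is an outer continuous rule, as is the Steiner point.

2) Let $\Phi_i(x)=-x_i$ in $\mathbb R^M$, with $M\ge2$. For $m\in\mathbb N\cup\{\infty\}$, set

$$(1)\qquad K^m=\{x:\ 1\le x_2\le3,\quad 0\le x_1\le2^{-m}(3-x_2),\quad x_i=1\text{ for }i\ge3\}.$$

These sets decrease to $K^\infty$. Let $p\le0$. The second coordinate of $c_p(K^\infty)$ is $3$. For finite $m$, the center maximizes $-\theta_p(-x_1)-\theta_p(-x_2)$ on the edge $x_1=2^{-m}(3-x_2)$. The derivative along this edge is
$$x_2^{p-1}-2^{-mp}(3-x_2)^{p-1},$$
which is negative for $x_2>3/2$. The second coordinate of $c_p(K^m)$ is therefore at most $3/2$, and $c_p$ is not outer continuous.

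**Definition 3.2.** *The **height** of a rule $c$ on a class of objectives is the least $k\ge1$ for which there are procedures $T_{n_1,\dots,n_k}$ with*
$$c(S(f))=\lim_{n_k\to\infty}\cdots\lim_{n_1\to\infty}T_{n_1,\dots,n_k}(f)$$
*for every $f$ in the class. All the inner limits are required to exist.*

**Proposition 3.3.** *On the objectives satisfying $(H_0)$ and $(H_2)$, the height of $c_p$ is $1$ for $0<p<1$ and at most $2$ for $p\le0$. The height of $c_{\exp}$ is at most $M$. Either kind of procedure can be used.*

*Proof.* In the three cases, minimize over $C$

$$f+r_1\sum_i\theta_p(\Phi_i),\qquad f+r_1\sum_i\theta_p(\Phi_i-r_2),\qquad f+r_1\big(h_1+r_2(h_2+\dots+r_Mh_M)\big).$$

The added terms are bounded below by $-o(|x|)$, so a minimizer exists. It is unique by $(H_2)$, and it depends continuously on $f$ for locally uniform convergence by Lemma 2.1.

Recall the viscosity argument. If $y_r$ minimizes $u+rv$ and $y$ minimizes $u$, then $v(y_r)\le v(y)$. In each of our cases, it follows that $y_r$ converges to the unique minimizer of $v$ over $\operatorname{argmin}u$.

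Letting $r_1\to0$ settles the first case. Letting $r_1,\dots,r_M$ tend to $0$ in this order settles the third.

In the second case, the first limit is the minimizer over $S$ of $\sum_{i\notin I}\theta_p(\Phi_i-r_2)$, since the other terms are constant on $S$. As $r_2\downarrow0$, these continuous functions increase on the compact set $S$ to the function defining $c_p$. Their minimizers therefore converge to $c_p(S)$.

Take $r_j=1/n_j$. For black-box procedures, apply Lemma 2.3 with $\varepsilon=1/n_1$. **Q.E.D.**

## 4. Coding convex sets and their faces

Let $B^1,B^2,\dots$ enumerate the closed balls with rational center and positive rational radius. For a nonempty compact convex set $S$, let $\mathcal B_S$ be the family of these balls that contain $S$ in their interior. By strict separation, their intersection is $S$.

Let $H$ be a nonempty closed convex set. A **code over $H$** is a sequence $\beta=(B_1,B_2,\dots)$ of rational balls such that
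$$K_\beta=H\cap\bigcap_nB_n$$
is nonempty. Codes carry the product of the discrete topologies. Finite sequences of rational balls are called *words*.

The first lemma shows that a procedure may learn no more from a smooth objective than from finitely many balls containing its optimal set.

**Lemma 4.1.** *For each nonempty closed convex $H\subset C$, there is a family of smooth objectives $f_\beta$, indexed by the codes over $H$, with the following properties.*

*i. The function $f_\beta$ is nonnegative, its zero set is $K_\beta$, and its Hessian is positive definite outside $K_\beta$. In particular, $S(f_\beta)=K_\beta$.*

*ii. For every countable set $\mathcal T$ of procedures, there is a countable set $Q\subset\mathbb R^N$, independent of $H$, such that $\beta\mapsto T(f_\beta)$ is continuous whenever $H\cap Q=\emptyset$ and $T\in\mathcal T$ is defined on the family. If all the procedures are continuous, one can take $Q=\emptyset$.*

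*Proof.* Fix $s'\in\,]1,s[$. Choose a convex function $\varphi$ of Gevrey order $s'$ that vanishes on $]-\infty,0]$ and has positive derivative on $]0,\infty[$. For a ball $B$ with center $z$ and radius $\rho$, set
$$D_B(x)=\varphi(|x-z|^2-\rho^2).$$
This function is convex and coercive. Its zero set is $B$, and its Hessian is positive definite outside $B$.

To each nonempty word $w$ whose intersection $K_w$ is nonempty, we attach a convex function $F_w\ge0$ with zero set $K_w$ and positive definite Hessian elsewhere. Start with $F_{(B)}=D_B$.

Given $w$ of length $n$, choose a cutoff $\zeta_w\ge0$ of Gevrey order $s'$. We require it to equal $1$ on an open neighborhood $O$ of $K_w$ and to be supported within distance $1/n$ of $K_w$. Put
$$F_{wB}=F_w+\varepsilon\,\zeta_wD_B.$$
On the compact set $\operatorname{supp}\zeta_w\setminus O$, the Hessian of $F_w$ is uniformly positive definite, so the same holds for $F_{wB}$ when $\varepsilon>0$ is small. On $O$, the Hessian of $F_{wB}=F_w+\varepsilon D_B$ is positive semidefinite, and definite outside $K_w\cap B$. Hence $F_{wB}$ has the required properties. Since $s'<s$, we may also take $\varepsilon$ so small that

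$$(2)\qquad\|D^k(F_{wB}-F_w)\|_\infty\le2^{-n}(k!)^s\quad\text{for all }k\ge0.$$

For every rational ball $B$ meeting $H$, fix an enumeration of $\mathcal B_{B\cap H}$. Given a code $\beta$, interlace it with the enumeration attached to its first ball. The resulting sequence has intersection $K_\beta$. Let $w_n$ be its initial word of length $n$, and define $f_\beta=\lim_nF_{w_n}$. By (2), $f_\beta$ is a smooth objective which depends continuously on $\beta$, together with all its derivatives.

If $x\notin K_\beta$, then $\operatorname{dist}(x,K_{w_n})>1/n$ for some $n$. All later corrections vanish near $x$, whatever the later balls are. Hence

$$(3)\qquad f_{\beta'}=F_{w_n}\text{ near }x,\quad\text{for all codes }\beta'\text{ close enough to }\beta.$$

This proves i, and also ii for continuous procedures.

Let $Q$ be the set of points that a black-box procedure of $\mathcal T$ can query when each previous answer is the germ of some $F_w$. There are countably many functions $F_w$, so $Q$ is countable. Suppose that $H\cap Q=\emptyset$, and run such a procedure on $f_\beta$. By induction and (3), every query lies in $Q$, hence outside $K_\beta$, and every answer is the germ of some $F_w$. The run is finite, so by (3) it is the same for all nearby codes. Thus $\beta\mapsto T(f_\beta)$ is locally constant. **Q.E.D.**

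Our second construction shows that passing to a face of a convex set can raise Borel complexity by one level.

Let $\Omega=\{0,1\}^{\mathbb N}$. Recall that $\Sigma^0_1$ is the class of open subsets of $\Omega$, and that $\Sigma^0_{k+1}$ consists of the countable unions of complements of sets in $\Sigma^0_k$. Each class is stable under countable unions and finite intersections. We use two classical facts [15, Theorems 22.4 and 24.3]:

- Some set in $\Sigma^0_k$ has a complement which is not in $\Sigma^0_k$.
- For a $k$-fold iterated pointwise limit of continuous real functions, preimages of open sets belong to $\Sigma^0_{k+1}$.

**Definition 4.2.** *A family $(K_\omega)_{\omega\in\Omega}$ of nonempty compact convex subsets of a fixed bounded set has **rank $k$** if $\{\omega:K_\omega\subset V\}\in\Sigma^0_k$ for every open set $V$.*

**Lemma 4.3.** *If a family of subsets of $H$ has rank $1$, there is a continuous map $\omega\mapsto\beta(\omega)$ into the codes over $H$ such that $K_{\beta(\omega)}=K_\omega$.*

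*Proof.* Index the entries of the code by the pairs $(j,l)$. The entry is $B^j$ if $K_{\omega'}\subset\operatorname{int}B^j$ for every $\omega'$ with the same first $l$ digits as $\omega$. Otherwise it is a fixed rational ball containing the whole family. Each entry contains $K_\omega$ and depends on finitely many digits. Since the rank is $1$, every ball of $\mathcal B_{K_\omega}$ occurs. **Q.E.D.**

**Lemma 4.4.** *Let $(K_\omega)$ be a family of rank $k+1$ in $[0,1]^d$, with $k\ge1$. There is a family $(K'_\omega)$ of rank $k$ in $[0,1]^{1+d}$ such that the face of $K'_\omega$ minimizing the first coordinate has the form $\{t_\omega\}\times K_\omega$.*

*Proof.* Here the $B^j$ are the rational balls of $\mathbb R^d$. Let $d_j$ be a positive multiple of $\operatorname{dist}(\cdot,B^j)$ that is at most $1$ on $[0,1]^d$. By hypothesis, there are sets $U_{jm}\in\Sigma^0_k$, for $j,m\ge1$, such that

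$$(4)\qquad K_\omega\subset\operatorname{int}B^j\iff\omega\notin U_{jm}\text{ for some }m.$$

For any set $E$ of pairs $(j,m)$, define

$$G^E(x)=1-\sum_{(j,m)\notin E}2^{-j-m}\big(1-d_j(x)\big),\qquad K'(E)=\{(t,x)\in[0,1]^{1+d}:t\ge G^E(x)\}.$$

On the cube, $G^E$ is continuous and convex, with values in $[0,1]$. So $K'(E)$ is nonempty, compact and convex. Put $E_\omega=\{(j,m):\omega\in U_{jm}\}$ and $K'_\omega=K'(E_\omega)$.

By (4), $G^{E_\omega}$ is a constant plus a combination, with positive coefficients, of exactly those $d_j$ for which $B^j\in\mathcal B_{K_\omega}$. Its set of minimizers is therefore $K_\omega$. This identifies the face.

The function $G^E$ increases with $E$, and it is the supremum of the $G^{E'}$ over the finite sets $E'\subset E$. Hence $K'_\omega$ is the directed intersection of the compact sets $K'(E)$, for finite $E\subset E_\omega$. For $V$ open, compactness gives

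$$\{\omega:K'_\omega\subset V\}=\bigcup_{\substack{E\text{ finite}\\K'(E)\subset V}}\ \bigcap_{(j,m)\in E}U_{jm},$$

and this set belongs to $\Sigma^0_k$. **Q.E.D.**

## 5. The solutions that can be selected

### 5.1. General methods

A sequence of procedures $(T_n)$ **meets** a criterion $\Gamma$ on a class of objectives if, for each $f$ in the class, $T_n(f)$ converges to a point of $\Gamma(S(f))$. The limit may depend on $f$ and not only on $S(f)$.

**Theorem 5.1.** *For any criterion $\Gamma$ on $C$, the following are equivalent.*

*i. Some sequence of continuous procedures meets $\Gamma$ on the smooth objectives.*

*ii. $\Gamma$ contains an outer continuous rule.*

*iii. Some sequence of procedures, continuous for locally uniform convergence, meets $\Gamma$ on all of $\mathcal F$.*

*If a sequence of procedures of either kind meets $\Gamma$ on the smooth objectives, then there is a countable set $Q$ such that $\Gamma$ contains an outer continuous rule on every closed convex $H\subset C$ disjoint from $Q$.*

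**Remark.** By Lemma 2.3, the procedures in iii can be replaced by black-box procedures using only values of $f$. No efficiency is claimed.

*Proof of Theorem 5.1.* Clearly iii implies i.

*ii implies iii.* Let $c$ be an outer continuous rule contained in $\Gamma$. Set $\delta=1/n$ and
$$L(g,\delta)=\{x\in C:g(x)\le\textstyle\min_Cg+\delta\}.$$
For $g\in\mathcal F$, let $U_g$ be the open set of those $f\in\mathcal F$ with $|f-g|<\delta/4$ on the compact set $L(g,\delta)$. We claim that

$$(5)\qquad S(f)\subset L(g,\delta)\subset L(f,2\delta)\quad\text{for }f\in U_g.$$

Let $z\in S(g)$ and $x\in C\setminus L(g,\delta)$. The segment $[z,x]$ contains a point $y$ with $g(y)=g(z)+\delta$. Then $f(y)>f(z)$, so $f(x)>f(z)$ by convexity. This gives the first inclusion. It also gives $\min_Cf\ge\min_Cg-\delta/4$, from which the second follows.

The space $\mathcal F$ is metrizable, so there is a locally finite partition of unity $(\pi_g)$ subordinate to $(U_g)$. Define
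$$T_n(f)=\sum_g\pi_g(f)\,c\big(L(g,1/n)\big).$$
This map is continuous. Since $L(f,2/n)\to S(f)$, the inclusions (5) and outer continuity give $T_n(f)\to c(S(f))$.

It remains to prove the last assertion. With $Q=\emptyset$ and $H=C$, the same proof shows that i implies ii.

Take $Q$ from Lemma 4.1, let $H\cap Q=\emptyset$, and put $t_n(\beta)=T_n(f_\beta)$. These functions are continuous on the codes over $H$, and $t_n(\beta)$ converges to a point of $\Gamma(K_\beta)$.

Consider triples $(w,m,q)$ made of a word, an integer and a point of $\mathbb Q^N$. Such a triple **$\varepsilon$-locks** $S\in\mathcal K(H)$ if all the balls of $w$ belong to $\mathcal B_S$ and
$$|t_n(\beta)-q|\le\varepsilon\quad\text{for all }n\ge m\text{ and all }\beta\in\mathcal B_S^{\mathbb N}\text{ extending }w.$$
We make two observations.

(a) *Every word in $\mathcal B_S$ extends to the word of a triple that $\varepsilon$-locks $S$.*

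The sequences in $\mathcal B_S^{\mathbb N}$ extending the given word form a completely metrizable space. It is covered by the closed sets
$$\{\beta:|t_n(\beta)-t_m(\beta)|\le\varepsilon/2\text{ for all }n\ge m\},\qquad m\in\mathbb N.$$
By Baire's theorem, one of them contains all the extensions of some word. Lengthen that word until $t_m$ stays within $\varepsilon/2$ of a rational point $q$.

(b) *Fix a triple, $\varepsilon$ and $S$. If $S'\supset S$ is close enough to $S$, the triple $\varepsilon$-locks $S'$ if and only if it $\varepsilon$-locks $S$.*

We have $\mathcal B_{S'}\subset\mathcal B_S$, and each ball of $\mathcal B_S$ belongs to $\mathcal B_{S'}$ when $S'$ is close enough. This settles the case where the triple locks $S$, and the case where $w$ is not a word in $\mathcal B_S$. In the remaining case, $|t_n(\beta)-q|>\varepsilon$ for some $n\ge m$ and some $\beta\in\mathcal B_S^{\mathbb N}$ extending $w$. By continuity, a finite initial word of $\beta$, which we take longer than $w$, forces this inequality. It is a word in $\mathcal B_{S'}$ when $S'$ is close enough, so the triple does not lock $S'$.

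Now fix an enumeration of all triples. Given $S$, start from the empty word $w_0$. At step $k$, append $B^k$ to $w_{k-1}$ if $B^k\in\mathcal B_S$. Then let $(w_k,m_k,q_k)$ be the first triple that $2^{-k}$-locks $S$ and whose word extends the word just obtained. It exists by (a).

The words $w_k$ define a code $\beta(S)$ that lists exactly the balls of $\mathcal B_S$. Thus $K_{\beta(S)}=S$, and
$$c(S):=\lim_nt_n(\beta(S))\in\Gamma(S),\qquad|c(S)-q_k|\le2^{-k}.$$
The first $k$ steps examine finitely many balls and triples. By (b), they have the same outcome for all $S'\supset S$ close enough to $S$. For such $S'$ we get $|c(S')-c(S)|\le2^{1-k}$. Hence $c$ is outer continuous. **Q.E.D.**

For criteria given by a finite convex function, the design problem has an explicit answer.

**Corollary 5.2.** *Let $h:\mathbb R^N\to\mathbb R$ be convex, and let $\Gamma(S)=\operatorname{argmin}_Sh$. A sequence of continuous procedures can meet $\Gamma$ on the smooth objectives if and only if there is no nontrivial segment of $C$ on which $h$ has a constant value greater than $\inf_Ch$.*

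*If $h$ is linear and nonzero, $N\ge3$ and $C$ has nonempty interior, then no sequence of procedures of either kind meets $\Gamma$ on the smooth objectives.*

*Proof.* Suppose that there is no such segment, and let $c(S)$ be the point of least norm in $\Gamma(S)$. If $S_k\supset S$ and $S_k\to S$, every cluster point of $c(S_k)$ lies in $\Gamma(S)$. When $\min_Sh>\inf_Ch$, this set is a single point. Otherwise $\Gamma(S)\subset\Gamma(S_k)$, so $|c(S_k)|\le|c(S)|$. In both cases $c(S_k)\to c(S)$, and Theorem 5.1 applies.

Conversely, let $a\ne b$ lie in the relative interior of such a segment, and let $z\in C$ satisfy $h(z)<h(a)$. The directional derivative $\kappa=h'(a;z-a)$ is negative. Choose $\zeta\in\partial h(a)$ with $\langle\zeta,z-a\rangle=\kappa$. Since $a$ is interior to the segment, $\langle\zeta,b-a\rangle=0$.

Consider the triangle $S_\varepsilon=\operatorname{conv}\{a,b,a+\varepsilon(z-a)\}$. At a point with barycentric weight $\lambda$ on the third vertex, $h\ge h(a)+\lambda\varepsilon\kappa$. At that vertex, $h=h(a)+\varepsilon\kappa+o(\varepsilon)$. The minimizers therefore have $\lambda\to1$, and they tend to $a$. An outer continuous rule contained in $\Gamma$ would thus satisfy $c([a,b])=a$. By symmetry it would also satisfy $c([a,b])=b$, which is absurd.

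For the last assertion, there are uncountably many parallel two-dimensional planes that meet $\operatorname{int}C$ and on which $h$ is not constant. One of them misses $Q$. Apply the preceding argument to its intersection $H$ with $C$. **Q.E.D.**

### 5.2. Convergent penalty methods

For penalty methods, convergence has stronger consequences. Given $\xi\in\mathbb R^N$, let $F_\xi=\operatorname{argmin}_C\langle\xi,\cdot\rangle$.

Suppose that $f\in\mathcal F$ is differentiable, and let $\xi$ be its gradient at an optimal solution. That solution minimizes both $\langle\xi,\cdot\rangle$ on $C$ and $g=f-\langle\xi,\cdot\rangle$ on $\mathbb R^N$. Hence $S(f)=F_\xi\cap\operatorname{argmin}g$, and $\nabla f=\xi$ throughout $S(f)$.

For $S\in\mathcal K(F_\xi)$, let $R_\xi(S)$ be the set of points $a\in S$ for which there are sequences $r_n\to0$, $x_n\to a$ and $\eta_n\to0$ such that

$$(6)\qquad\eta_n\in\xi+\partial\psi_{r_n}(x_n),\qquad\langle\eta_n,y-x_n\rangle\ge0\quad\text{for all }y\in S.$$

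Like tubularity, the next condition concerns the behavior near segments. However, it bears on the penalty and does not involve the objective:

$$(H_3)\qquad\text{no nontrivial segment }[a,b]\text{ of any }F_\xi\text{ has both endpoints in }R_\xi([a,b]).$$

**Theorem 5.3.** *Assume $(H_1)$. The trajectory $x_r(f)$ converges for every differentiable $f\in\mathcal F$ if and only if $(H_3)$ holds. In that case:*

*i. There are outer continuous rules $c_\xi$ on the sets $F_\xi$ such that, for every such $f$, the limit is $c_\xi(S(f))$, where $\xi$ is the value of $\nabla f$ on $S(f)$.*

*ii. There are lower semicontinuous quasiconvex functions $h_{\xi,L}:F_\xi\cap L\to[0,1]$, indexed by $\xi$ and by the affine subspaces $L$, with the following property. For every $S\in\mathcal K(F_\xi)$, the sets*
$$S_0=S,\qquad S_{j+1}=\operatorname{argmin}_{S_j}h_{\xi,\operatorname{aff}S_j}$$
*have strictly decreasing dimensions until they reduce to $\{c_\xi(S)\}$.*

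**Remark.** Suppose that two differentiable objectives have the same optimal set and the same gradient there, but their trajectories have different limits. By i, a third objective has a divergent trajectory.

*Proof of Theorem 5.3.* Write $\Psi_r=\psi_r+\langle\xi,\cdot\rangle$.

*Sufficiency of $(H_3)$, and i.* The definition gives

$$(7)\qquad a\in R_\xi(S),\quad a\in S'\subset S\quad\Longrightarrow\quad a\in R_\xi(S').$$

Under $(H_3)$, each $R_\xi(S)$ therefore has at most one point.

Let $f$, $\xi$ and $g$ be as above, and put $\eta_r=-\nabla g(x_r)$. Optimality gives $\eta_r\in\xi+\partial\psi_r(x_r)$. Since $\nabla g$ is continuous and vanishes on $S(f)$, we have $\eta_r\to0$. For $y\in S(f)$, convexity gives
$$\langle\eta_r,y-x_r\rangle\ge g(x_r)-g(y)\ge0.$$
Every cluster point of $x_r$ thus lies in $R_\xi(S(f))$, and the trajectory converges.

Each $S\in\mathcal K(F_\xi)$ is the optimal set of $\langle\xi,\cdot\rangle+\operatorname{dist}(\cdot,S)^2$. Hence $R_\xi(S)$ consists of exactly one point, which we call $c_\xi(S)$. If $S_k\supset S$ and $S_k\to S$, a diagonal argument in (6) shows that every cluster point of $c_\xi(S_k)$ lies in $R_\xi(S)$. So $c_\xi$ is outer continuous.

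*Necessity of $(H_3)$.* Suppose that $[a,b]\subset F_\xi$ violates $(H_3)$. Let $e_k=a$ for even $k$ and $e_k=b$ for odd $k$. Let $g_0$ be the squared distance to a ball containing $[a,b]$ in its interior.

We construct parameters $r_k<1/k$ and convex $C^\infty$ functions $g_k\ge0$, for $k\ge1$, that vanish near $[a,b]$. The Lipschitz constant of $g_k$ will be at most a number $\lambda_k>0$, which may be prescribed after step $k-1$.

Let $V$ be an open neighborhood of $[a,b]$ on which $g_0,\dots,g_{k-1}$ vanish. From the sequences (6) for $e_k$, choose $(r_k,x,\eta)$ with
$$r_k<1/k,\qquad x\in V,\qquad|x-e_k|<1/k,\qquad|\eta|\le\lambda_k.$$
The affine function $\ell(y)=\langle\eta,x-y\rangle$ is nonpositive on $[a,b]$. The function $\max(0,\ell)$ has the subgradient $-\eta$ at $x$, so $x$ is the unique minimizer of $\max(0,\ell)+\Psi_{r_k}$.

Set $g_k=\chi\circ\ell$. Here $\chi$ is convex, $C^\infty$ and $1$-Lipschitz, vanishes on a neighborhood of $]-\infty,0]$, and is uniformly close to $\max(0,\cdot)$. By Lemma 2.1, we may assume that the minimizer $y_k$ of $g_k+\Psi_{r_k}$ lies in $V$ and within $1/k$ of $e_k$. The earlier functions are nonnegative and vanish at $y_k$. Hence $y_k$ is also the unique minimizer of $g_0+\dots+g_k+\Psi_{r_k}$.

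By Lemma 2.1 again, there is $\delta_k>0$ such that the later terms move this minimizer by at most $1/k$, provided that $\sum_{j>k}\lambda_j\le\delta_k$. Choose the $\lambda_j$ so that all these inequalities hold. Then
$$f=\langle\xi,\cdot\rangle+\sum_{k\ge0}g_k$$
is convex and of class $C^1$. It belongs to $\mathcal F$, and $|x_{r_k}(f)-e_k|\le2/k$. Its trajectory diverges.

*Proof of ii.* Let $D=F_\xi\cap L$. We may assume that $D$ has positive dimension. Consider the finite convex functions
$$\phi_r(y)=\min_x\{\Psi_r(x)+|x-y|^2\}.$$
For $S\in\mathcal K(D)$, the minimizer of $\phi_r$ over $S$ is unique: it is the projection onto $S$ of the minimizer of $\Psi_r+\operatorname{dist}(\cdot,S)^2$. By i, it converges to $c_\xi(S)$. In particular, $\phi_r$ is constant on no nontrivial segment of $D$, and so its level sets in $D$ are Lebesgue null in $\operatorname{aff}D$.

Let $\mu$ be a probability measure on $D$ equivalent to this Lebesgue measure, and put
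$$u_r(y)=\mu\{\phi_r\le\phi_r(y)\}.$$
The function $u_r$ is a nondecreasing function of $\phi_r$, hence quasiconvex. Its distribution under $\mu$ is uniform on $[0,1]$. Along some sequence $r\to0$, the $u_r$ epi-converge on $D$ [20, Theorem 7.6]. Their limit $h=h_{\xi,L}$ is lower semicontinuous and quasiconvex.

We first check that $c_\xi(S)$ minimizes $h$ over $S$. Let $y\in S$, and choose $y_r\to y$ in $D$ with $u_r(y_r)\to h(y)$. The set $S^\delta=\{x\in D:\operatorname{dist}(x,S)\le\delta\}$ eventually contains $y_r$. Comparing $y_r$ with the minimizer of $\phi_r$ over $S^\delta$ gives $h(c_\xi(S^\delta))\le h(y)$. Let $\delta\to0$. Outer continuity and lower semicontinuity yield $h(c_\xi(S))\le h(y)$.

Next, $h$ is constant on no simplex $\Delta\subset D$ of dimension $\dim D$. Suppose that it equals $t$ there, and let $\Delta'$ be a simplex of the same dimension in the relative interior of $\Delta$. Recovery sequences for the vertices of $\Delta$, together with quasiconvexity, give $\limsup_r\sup_{\Delta'}u_r\le t$. Epi-convergence and compactness give $\liminf_r\inf_{\Delta'}u_r\ge t$. Thus $u_r\to t$ uniformly on a set of positive measure, which is impossible for uniformly distributed functions.

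Take $L=\operatorname{aff}S_j$. If $\dim S_j>0$, these two facts show that $S_{j+1}$ contains $c_\xi(S_j)$ and has smaller dimension. By (7), $c_\xi(S_{j+1})=c_\xi(S_j)$. This proves ii. **Q.E.D.**

As an application, the oscillations found in [10, 13] for the logarithmic barrier occur for every self-concordant barrier, as soon as the boundary contains a segment.

**Corollary 5.4.** *Let $C$ be compact with nonempty interior, let $\psi$ be a $\nu$-self-concordant barrier for $C$, and let $\psi_r=r\psi$. The trajectories converge for all $C^\infty$ convex objectives if and only if $\partial C$ contains no nontrivial segment.*

*Proof.* If there is no such segment, $S(f)$ is a single point or meets $\operatorname{int}C$. In the second case, the viscosity argument gives convergence to the unique minimizer of $\psi$ over $S(f)$.

For the converse, we use two properties of self-concordant barriers [19]. For $x\in\operatorname{int}C$, $y\in C$ and $a\in\partial C$,
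$$\langle\nabla\psi(x),y-x\rangle\le\nu,\qquad\langle\nabla^2\psi(x)(a-x),a-x\rangle\ge1.$$
Choose $a\ne b$ in a boundary segment, so close to its midpoint that $a-2\nu(b-a)$ and $b-2\nu(a-b)$ belong to $C$. Fix $z\in\operatorname{int}C$, and put $x_t=a+t(z-a)$ and $u(t)=\psi(x_t)$.

The second property reads $u''(t)\ge t^{-2}$. Hence, for small $t$,
$$\langle\nabla\psi(x_t),a-x_t\rangle=-tu'(t)\ge1/2.$$
The first property, with $y=a-2\nu(b-a)$, then gives $\langle\nabla\psi(x_t),b-a\rangle\ge-1/2$. Taking $r_t\to0$ with $r_t\nabla\psi(x_t)\to0$, we obtain $a\in R_0([a,b])$. The same holds for $b$, so $(H_3)$ fails.

In the construction of the divergent trajectory we may now take $g_0=0$, since $C$ is compact. Multiplying $r_k$ and $g_k$ by the same small factor does not change $y_k$. We can therefore make $\sum_kg_k$ converge in $C^\infty$. **Q.E.D.**

### 5.3. The number of limits needed for the θ-centers

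We now show that the bounds of Proposition 3.3 cannot be improved.

**Theorem 5.5.** *Let $M\ge2$ and $\Phi_i(x)=-x_i$ for $i=1,\dots,M$. Assume either that $N\ge M+1$, or that $N=M$ and only continuous procedures are allowed. On the smooth objectives satisfying $(H_2)$:*

*i. for every $p\le0$, the center $c_p$ has height exactly $2$;*

*ii. the absolute minimizer $c_{\exp}$ has height exactly $M$.*

*Proof.* Only the lower bounds remain to be proved. Suppose that a rule $c$ has height at most $k$, and apply Lemma 4.1 to the countably many procedures involved.

If $N>M$, one of the uncountably many disjoint sets $H=\mathbb R^M_+\times\{t\}$ misses $Q$. If $N=M$, take $H=C$. We identify $H$ with $\mathbb R_+^M$. Each $f_\beta$ satisfies $(H_2)$: a segment on which it is constant lies in $K_\beta\subset H$, and the constraint map is injective on $H$.

Lemmas 4.1 and 4.3 now give the following statement.

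(8) *For every family $(K_\omega)$ of rank $1$ in $\mathbb R^M_+$, the map $\omega\mapsto c(K_\omega)$ is a $k$-fold iterated limit of continuous maps.*

*i.* Let $m(\omega)$ be the number of digits of $\omega$ equal to $1$, and let $K_\omega=K^{m(\omega)}$, with $K^m$ as in (1). The sets $K^m$ decrease to $K^\infty$, and each set $\{\omega:m(\omega)\ge j\}$ is open. So this family has rank $1$.

The second coordinate of $c_p(K_\omega)$ exceeds $2$ exactly when $m(\omega)=\infty$. This subset of $\Omega$ has a countable dense complement, so by Baire's theorem it does not belong to $\Sigma^0_2$. Thus (8) fails for $k=1$.

*ii.* Choose $P\in\Sigma^0_M$ whose complement is not in $\Sigma^0_M$. The family equal to $\{1\}$ for $\omega\in P$, and to $[0,1]$ otherwise, has rank $M$. Its least point is $\mathbf 1_P(\omega)$.

Apply Lemma 4.4 $M-1$ times. We obtain a family $(Y_\omega)$ of rank $1$ in $[0,1]^M$ whose lexicographically least point has last coordinate $\mathbf 1_P(\omega)$.

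Let $K_\omega\subset\mathbb R^M_+$ be the image of $Y_\omega$ under the map $x_i=2i-y_i$. On $K_\omega$ we have $\Phi_i=y_i-2i$, hence $\Phi_1>\dots>\Phi_M$. The absolute minimizer is therefore the image of the lexicographically least point of $Y_\omega$, and its last coordinate is $2M-\mathbf 1_P(\omega)$.

If (8) held with $k=M-1$, the complement of $P$ would belong to $\Sigma^0_M$. This contradicts the choice of $P$. **Q.E.D.**

**Remarks.** 1) *Randomization does not help.* Suppose that the procedures, including their queries, depend measurably on a random seed, and that for each objective the iterated limit exists and is correct almost surely. By Fubini's theorem, $H$ can be chosen to miss $Q$ almost surely. Truncate the outputs to a large cube and take expectations. By dominated convergence, (8) still holds, and so do the lower bounds.

2) *An error bound cannot replace tubularity.* Start the construction with a set $P\in\Sigma^0_{M-1}$ whose complement is not in $\Sigma^0_{M-1}$. This gives a family $(Y_\omega)$ of rank $1$ in $[0,1]^{M-1}$. Choose continuous functions $a_j:\Omega\to[0,1]$ that are positive exactly where $Y_\omega\subset\operatorname{int}B^j$. Lift once more, using the epigraph in the cube of
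$$1-\sum_j2^{-j}a_j(\omega)(1-d_j).$$
After the same change of variables, the resulting sets $K_\omega$ depend continuously on $\omega$ in the Hausdorff metric. The objectives $\operatorname{dist}(\cdot,K_\omega)$ satisfy a linear error bound. Yet procedures that are continuous for locally uniform convergence need at least $M-1$ limits to reach their absolute minimizers.

For the absolute minimizer, the obstruction is already present in a single computable program.

**Corollary 5.6.** *For each $M\ge2$, there is a coercive convex $C^\infty$ function on $\mathbb R^M$, computable together with all its derivatives, whose absolute minimizer under the constraints $x\ge0$ is not an $(M-1)$-fold iterated limit of any computable array of rational points. In particular, no computable sequence converges to it.*

*Proof.* We repeat the construction with the arithmetical classes $\Sigma_k$ of sets of integers [21]. Say that a nonempty compact convex set $K$ has *effective rank $k$* if $\{j:K\subset\operatorname{int}B^j\}$ is $\Sigma_k$.

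Lemma 4.4 holds for effective ranks. Indeed, the sets $U_{jm}$ become a $\Sigma_k$ predicate $U(j,m)$, and the $d_j$ can be chosen uniformly computable. For finite $E$, the function $G^E$ is then computable, so the inclusion $K'(E)\subset\operatorname{int}B$ is semidecidable by compactness. The last formula in the proof of the lemma gives a $\Sigma_k$ condition.

Let $P\subset\{1,2,\dots\}$ be $\Sigma_M$-complete, and put $\alpha=\sum_{n\in P}4^{-n}$. The interval $[\alpha,1]$ has effective rank $M$. After $M-1$ liftings and the change of variables $x_i=2i-y_i$, we obtain a set $K\subset\mathbb R^M_+$ of effective rank $1$. The last coordinate of $c_{\exp}(K)$ is $2M-\alpha$.

Enumerate $\mathcal B_K$ computably as $(B_n)$, take $\varphi$ computable with all its derivatives, and set $f=\sum_n\varepsilon_nD_{B_n}$. Here the computable numbers $\varepsilon_n>0$ are chosen so that the $n$-th term has $C^n$ norm at most $2^{-n}$ on $\{|x|\le n\}$. Then $f$ has the stated regularity, and $S(f)=K$.

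By the iterated limit lemma [21, 23], an $(M-1)$-fold limit of a computable rational array is computable from the $(M-1)$-th Turing jump. But $P$ can be computed from $\alpha$, and a $\Sigma_M$-complete set is not computable from that jump. **Q.E.D.**

## References

[1] J. Abernethy, R. E. Schapire and U. Syed, *Lexicographic optimization: algorithms and stability*, Proceedings of AISTATS (2024).

[2] F. Alvarez, *Absolute minimizer in convex programming by exponential penalty*, J. Convex Anal., 7 (2000), pp. 197–202.

[3] H. Attouch, *Viscosity solutions of minimization problems*, SIAM J. Optim., 6 (1996), pp. 769–806.

[4] A. Auslender, R. Cominetti and M. Haddou, *Asymptotic analysis for penalty and barrier methods in convex and linear programming*, Math. Oper. Res., 22 (1997), pp. 43–62.

[5] A. Bastounis, A. C. Hansen and V. Vlačić, *The extended Smale's 9th problem*, arXiv:2110.15734.

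[6] J. Ben-Artzi, M. J. Colbrook, A. C. Hansen, O. Nevanlinna and M. Seidel, *Computing spectra: on the solvability complexity index hierarchy and towers of algorithms*, arXiv:1508.03280.

[7] L. Blum and M. Blum, *Toward a mathematical theory of inductive inference*, Information and Control, 28 (1975), pp. 125–155.

[8] J. Bolte and E. Pauwels, *Curiosities and counterexamples in smooth convex optimization*, Math. Program., 195 (2022), pp. 553–603.

[9] A. Cabot, *Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization*, SIAM J. Optim., 15 (2005), pp. 555–572.

[10] T. Champion, *Tubularity and asymptotic convergence of penalty trajectories in convex programming*, SIAM J. Optim., 13 (2002), pp. 212–227.

[11] R. Cominetti, *Nonlinear averages and convergence of penalty trajectories in convex programming*, Lecture Notes in Economics and Mathematical Systems 477, Springer (1999), pp. 65–78.

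[12] A. Egger and R. Huotari, *The Pólya algorithm on convex sets*, J. Approx. Theory, 56 (1989), pp. 212–216.

[13] J. Ch. Gilbert, C. C. Gonzaga and E. Karas, *Examples of ill-behaved central paths in convex optimization*, Math. Program., 103 (2005), pp. 63–94.

[14] A. C. Hansen, *On the solvability complexity index, the n-pseudospectrum and approximations of spectra of operators*, J. Amer. Math. Soc., 24 (2011), pp. 81–124.

[15] A. S. Kechris, Classical Descriptive Set Theory, Springer (1995).

[16] S. Le Roux and A. Pauly, *Finite choice, convex choice and finding roots*, Log. Methods Comput. Sci., 11 (4) (2015).

[17] R. Monteiro and F. Zhou, *On the existence and convergence of the central path for convex programming and some duality results*, Comput. Optim. Appl., 10 (1998), pp. 51–77.

[18] A. S. Nemirovski and D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley (1983).

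[19] Yu. Nesterov and A. Nemirovskii, Interior-Point Polynomial Algorithms in Convex Programming, SIAM (1994).

[20] R. T. Rockafellar and R. J.-B. Wets, Variational Analysis, Springer (1998).

[21] R. I. Soare, Recursively Enumerable Sets and Degrees, Springer (1987).

[22] M. Solodov, *An explicit descent method for bilevel convex optimization*, J. Convex Anal., 14 (2007), pp. 227–237.

[23] X. Zheng and K. Weihrauch, *The arithmetical hierarchy of real numbers*, Math. Log. Quart., 47 (2001), pp. 51–65.
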